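# The Information Limit of the Empirical Bayes Method for Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the coupling variance γ of a fully connected Boltzmann machine can be inferred when the couplings are unobserved. We assume a Gaussian prior, zero external field, 0 < γ < 1, and N ∼ αn data points of n spins. The empirical Bayes likelihood is shown to be locally asymptotically normal at scale 1/n, with a Fisher information that is an explicit algebraic function of α and γ. This gives a local minimax lower bound for all estimators, which one scoring step on the exact likelihood attains. The Plefka-expansion estimator of Yasuda and Obuchi is consistent only at α = 1/2. Even there, its asymptotic variance diverges as γ ↑ 1, while the optimal variance stays bounded. The proof compares the posterior with the Kontsevich–Penner matrix model. It uses a spectral gap bound for the Sherrington–Kirkpatrick model, quoted from the published literature for γ < 1/16 and from a recent preprint for all γ < 1.

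## I. Introduction

The empirical Bayes method infers the hyperparameters of a prior after integrating out the model parameters. Yasuda and Obuchi [1] applied it to Boltzmann machines, using the replica method and a second-order Plefka expansion. At zero field, their estimate of γ worked best near N/n = 0.4 and deteriorated for larger datasets. They attributed this to the expansion and left open how much a better approximation could gain.

In this study, we answer that question for the zero-field paramagnetic phase. We find the smallest asymptotic error that any method can achieve, including the constant.

Earlier work addresses different inference problems. Chatterjee [2] and Chen, Sen, and Wu [3] estimate the temperature of a spin glass whose disorder is observed. Dagan et al. [4] bound the error in estimating the couplings, and Bachschmid-Romano and Opper [5] compute such errors for N ∝ n by physics methods. For Gaussian data, Rao et al. [6] infer spectral parameters from traces of the sample covariance. We know of no earlier sharp bound for a hyperparameter of a spin glass with hidden couplings.

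The difficulty is one of precision. The log-likelihood has order n², but the error of estimation is decided by its variations of order one. We therefore compute its curvature directly. This requires the four-spin analogue of the resolvent formula for two-spin correlations [7, 8], which we prove in Lemma 2.

Several ideas are borrowed. A second-moment comparison of the cube with the sphere is used by Du and Huang [9] for the partition function. The variance representation is that of Helffer and Sjöstrand [10], and the use of Langevin dynamics for convex matrix models follows Guionnet and Shlyakhtenko [11]. The large-n solution of the Hermitian Kontsevich–Penner model is due to Chekhov and Makeenko [12]. We prove the real symmetric version that we need.

Section II states the results. Section III evaluates the curvature of the likelihood. Section IV constructs the optimal estimator and compares it with that of Ref. [1]. Section V discusses what remains open. Longer derivations are in the appendices.

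## II. Boltzmann Machine and Empirical Bayes Likelihood

### A. Model and notation

For $x\in\{-1,+1\}^n$, let
$$P(x\mid J)=Z(J)^{-1}\exp(x^TJx/2).$$
The symmetric matrix $J$ has independent centered Gaussian entries, of variance $\gamma/n$ above the diagonal and $2\gamma/n$ on it. The diagonal does not affect $P(x\mid J)$, and it makes $J$ a GOE matrix. Given $J$, the dataset $\mathcal D=(x_1,\dots,x_N)$ consists of independent samples. Its marginal law is $P_\gamma$, and $\ell(\gamma)=\ln P_\gamma(\mathcal D)$ is the empirical Bayes log-likelihood. Throughout,
$$0<\gamma<1,\qquad N/n\to\alpha\in(0,\infty). \tag{1}$$

We write $\langle\cdot\rangle$ for the average under $P(\cdot\mid J)$, and
$$\Sigma=\langle xx^T\rangle,\qquad C=\frac1N\sum_\mu x_\mu x_\mu^T,\qquad \tau=\frac1n\operatorname{tr}.$$
The operator and Frobenius norms are $\|\cdot\|$ and $|\cdot|_F$, and $\|A\|_2=n^{-1/2}|A|_F$. Gradients refer to the Frobenius inner product. Constants $c$ do not depend on $n$.

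### B. Main results

Define
$$\psi(\zeta)=\frac12\Big[\zeta-1-\gamma-\frac{\alpha\gamma\zeta}{(\zeta-1)(\zeta-\gamma)}\Big].$$
Its critical points solve
$$(\zeta-1)^2(\zeta-\gamma)^2+\alpha\gamma(\zeta^2-\gamma)=0. \tag{2}$$
Appendix C shows that $\psi$ has exactly two non-real critical values $a\pm i\sqrt b$, and that $\eta:=b/\gamma-\alpha$ lies in $(0,1)$. Put
$$\boxed{\,I(\alpha,\gamma)=\frac1{4\gamma^2}\Big[2\alpha(1-\eta)-\eta^2-\frac{8\alpha(\alpha+\eta)a^2}{\gamma\eta}\Big].} \tag{3}$$

**Theorem 1.** *For the zero-field model with Gaussian prior, under (1), we have $I=I(\alpha,\gamma)>0$. Under $P_\gamma$, the score $\Lambda_n=\ell'(\gamma)/n$ converges in law to $\mathcal N(0,I)$, and for each fixed $s$,*
$$\ell(\gamma+s/n)-\ell(\gamma)=s\Lambda_n-\tfrac12s^2I+o_P(1). \tag{4}$$
*Consequently, every sequence of estimators $\hat\gamma_n(\mathcal D)$ satisfies*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{|\gamma'-\gamma|\le L/n}n^2\,\mathbb E_{\gamma'}(\hat\gamma_n-\gamma')^2\ \ge\ \frac1{I(\alpha,\gamma)}. \tag{5}$$

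Let $\hat\gamma_{\rm P}$ be the output of Algorithm 1 of Ref. [1]. Define also
$$\hat s=\tau(C^2)-1-\frac{n-1}N,\qquad \tilde\gamma=\frac{\hat s}{1+\hat s},\qquad \gamma^*=\tilde\gamma+\frac{\ell'(\tilde\gamma)}{n^2I(N/n,\tilde\gamma)}. \tag{6}$$
If $\hat s\le0$, set $\tilde\gamma=1/2$.

**Theorem 2.** *Under the same assumptions, the following hold.*

*(i) The sequence $n(\tilde\gamma-\gamma)$ is tight, and each of its limit laws has variance*
$$\mathcal V(\alpha,\gamma)=\frac{4(1-\gamma)^2}{\alpha^2}+\frac{8\gamma}{\alpha(1-\gamma)}+\frac{4\gamma^2(1+2\gamma)}{(1-\gamma)^4}. \tag{7}$$

*(ii) In probability, $\hat\gamma_{\rm P}\to\gamma/(1+(2\alpha-1)\gamma)$. If $N=n/2+O(1)$, then (i) also holds for $\hat\gamma_{\rm P}$.*

*(iii) For every $\gamma_n=\gamma+O(1/n)$, the law of $n(\gamma^*-\gamma_n)$ under $P_{\gamma_n}$ converges to $\mathcal N(0,1/I)$.*

## III. Statistical Mechanical Analysis

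### A. Spin correlations

Fix $2\sqrt\gamma<\lambda_0<\lambda_1<1+\gamma$. Let $\varphi$ be smooth and positive, constant near $\pm\infty$, and equal to $(1+\gamma-\lambda)^{-1}$ on $[-\lambda_1,\lambda_1]$. Put $G=\varphi(J)$. By the semicircle law,
$$\tau G\to1,\quad \tau G^2\to\frac1{1-\gamma},\quad \tau G^3\to\frac1{(1-\gamma)^3},\quad \tau G^4\to\frac{1+\gamma}{(1-\gamma)^5}. \tag{8}$$

We quote five results.

- **(F1)** There is $M=M(\gamma)$ such that, with probability tending to one, $\operatorname{Var}f\le M\sum_i\langle\operatorname{Var}_if\rangle$ for all functions $f$ of the spins. Here $\operatorname{Var}_i$ is the conditional variance in spin $i$. See Ref. [13] for $\gamma<1/16$, Ref. [14] for $\gamma<1/4$, and Ref. [15] for all $\gamma<1$.
- **(F2)** $|\Sigma-G|_F=O_P(1)$ [7, Theorem 1.3]. Our added diagonal has Frobenius norm $O_P(1)$, so it does not affect this bound.
- **(F3)** $Z/\mathbb EZ$ converges in law to a lognormal variable [16].
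- **(F4)** For $N\asymp n$ independent vectors of length $\sqrt n$ with uniformly subexponential one-dimensional marginals, $\mathbb P(\|C\|>c)\le2e^{-\sqrt n/c}$ [17].
- **(F5)** If $f$ is smooth and $f'$ has compact support, then $\mathbb E\operatorname{tr}f(J)$ is $n$ times the semicircle mean of $f$, plus $O(1)$. Its variance tends to $\frac12\sum_kkf_k^2$, where $f(2\sqrt\gamma\cos t)=\sum_kf_k\cos kt$ [18].

On symmetric matrices, define
$$\mathcal H_JA=\tfrac12\operatorname{Cov}(xx^T,x^TAx),\qquad \mathcal H^0_JA=G\big(A-\sigma_J(A)\big)G,\qquad \sigma_J(A)=\frac{\tau(G^2A)}{\tau(G^2)}.$$
The operator $\mathcal H_J$ is the derivative of $J\mapsto\Sigma$. Both operators are positive semidefinite and take values in traceless matrices.

Let $\mathcal G$ be the set of $J$ for which $\|J\|\le\lambda_0$ and the inequality in (F1) holds. Then $\mathbb P(\mathcal G)\to1$.

**Lemma 1.** *(a) For $J\in\mathcal G$ and every $k$,*
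$$\|v\cdot x\|_{L^k}\le c_k|v|,\qquad \|x^TAx-\operatorname{tr}A\Sigma\|_{L^k}\le c_k|A|_F.$$
*Given such a $J$, (F4) applies, so $\|C\|$ has bounded moments.*

*(b) For small $c_0>0$, let $\chi(J)=(1-\sqrt n\operatorname{dist}_F(J,\mathcal G)/c_0)_+$. Wherever $\chi>0$, we have $\|J\|\le\lambda_0+o(1)$ and $\|\Sigma\|,\|\mathcal H_J\|\le c$. Moreover, $\mathbb E(1-\chi)^2+n^{-1}\mathbb E|\nabla\chi|_F^2\to0$.*

*Proof.* Let $x^i$ be $x$ with spin $i$ flipped, and let $|df|^2=\sum_i(f(x)-f(x^i))^2$. The Poincaré inequality has two standard consequences [19]:
$$\|f-\langle f\rangle\|_{L^k}\le c_k\||df|\|_{L^k},\qquad \langle e^{f-\langle f\rangle}\rangle\le2\ \text{ if }\sup|df|\text{ is small enough}.$$
Applying them to linear functions, and then the first to quadratic functions, gives (a).

For (b), let $J\in\mathcal G$ and $|J'-J|_F\le c_0/\sqrt n$. The function $f=x^T(J'-J)x/2$ has $|df|\le2c_0$. Hence $P(\cdot\mid J')$ has a density bounded in $L^2$ with respect to $P(\cdot\mid J)$. Cauchy–Schwarz and (a) with $k=4$ bound $\Sigma$ and $\mathcal H$ at $J'$. Finally, $1-\chi$ and $n^{-1/2}|\nabla\chi|_F$ are bounded and vanish almost everywhere on $\mathcal G$. ∎

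**Lemma 2.** *Let $V$ be a fixed noncommutative polynomial in $J$, $C$, and finitely many further independent GOE matrices. Then $\tau V$ converges in probability to a constant. If $V$ is symmetric, then $\|(\mathcal H_J-\mathcal H_J^0)V\|_2\to0$ in probability.*

The proof is in Appendix A. The two operators are not close in norm, since $\mathcal H_J$ annihilates every diagonal matrix.

### B. Langevin representation

Differentiating the prior gives
$$\ell'(\gamma)=\frac n{4\gamma^2}\mathbb E[\operatorname{tr}J^2\mid\mathcal D]-\frac{n(n+1)}{4\gamma}, \tag{9}$$
$$\frac{\ell''(\gamma)}{n^2}=\frac{\operatorname{Var}(\operatorname{tr}J^2\mid\mathcal D)}{16\gamma^4}-\frac{\mathbb E[\tau J^2\mid\mathcal D]}{2\gamma^3}+\frac{1+1/n}{4\gamma^2}. \tag{10}$$
Since $\tau J^2\to\gamma$ in $L^1$, only the posterior variance is unknown.

Given $\mathcal D$, let $(J_t)_{t\in\mathbb R}$ be the stationary solution of
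$$dJ_t=-\Big[\frac{J_t}\gamma+\frac Nn\big(\Sigma(J_t)-C\big)\Big]dt+\frac2{\sqrt n}\,dB_t, \tag{11}$$
where $B$ is standard Brownian motion on symmetric matrices. This process is reversible for the posterior. Thus each $(J_t,\mathcal D)$ has the law of $(J,\mathcal D)$.

Its Dirichlet form is $(2/n)\mathbb E|\nabla f|_F^2$. The maximal inequality for reversible processes [20] gives
$$\mathbb P\Big(\sup_{|t|\le T}|f(J_t)|\ge1\Big)\le c\big(\mathbb Ef^2+Tn^{-1}\mathbb E|\nabla f|_F^2\big)^{1/2}.$$
Take $f=1-\chi$. With probability tending to one, the bounds of Lemma 1(b) then hold throughout any fixed time interval. We work on this event. An error that is bounded there and is $o_P(1)$ at each time has an $o_P(1)$ time integral.

Let $W_0=W_0^0=0$ and, for $t\ge0$,
$$\dot W_t=J_t-\Big(\frac1\gamma+\frac Nn\mathcal H_{J_t}\Big)W_t,\qquad \dot W^0_t=J_t-\Big(\frac1\gamma+\alpha\mathcal H^0_{J_t}\Big)W^0_t. \tag{12}$$
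Both homogeneous flows contract $\|\cdot\|_2$ at rate at least $1/\gamma$. On our event, $\|W_t^0\|_2\le c$ and $\|W^0_t\|\le c_T$ for $t\le T$.

The first homogeneous flow is the derivative of the flow of (11). Let $\mathsf P_t$ be the semigroup of (11), and apply the identity $\operatorname{Var}f=\frac2n\int_0^\infty\mathbb E\operatorname{tr}(\nabla f\,\nabla\mathsf P_tf)\,dt$ to $f=\operatorname{tr}J^2$. By stationarity,
$$\operatorname{Var}(\operatorname{tr}J^2\mid\mathcal D)=8\,\mathbb E[\tau(J_TW_T)\mid\mathcal D]+O\big(e^{-T/\gamma}\,\mathbb E[\tau J^2\mid\mathcal D]\big). \tag{13}$$

**Lemma 3.** *For fixed $t$, there are constants $w_t,\sigma_t$ such that, in probability,*
$$\|W_t-W_t^0\|_2\to0,\qquad \tau(J_tW^0_t)\to w_t,\qquad \sigma_{J_t}(W_t^0)\to\sigma_t.$$
*There are also $w,\sigma$ with $|w_t-w|+|\sigma_t-\sigma|\le ce^{-t/\gamma}$.*

*Proof.* By reversibility, $s\mapsto J_{t-s}$ solves (11) with a Brownian motion independent of $(J_t,\mathcal D)$. By (F2), replacing $\Sigma$ by $\varphi(J)$ in the drift makes an $o_P(1)$ error. The new drift is Lipschitz in $\|\cdot\|_2$, uniformly in $n$. In addition,
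$$\|(\mathcal H_J^0-\mathcal H^0_{J'})A\|_2\le c\|A\|\,\|J-J'\|_2.$$
Apply the Euler scheme to the reversed equation and then to the equation for $W^0$. By Gronwall's inequality, its output approximates $W^0_t$ in $\|\cdot\|_2$, in probability, as $n\to\infty$ and then the mesh tends to zero.

This output is built from $J_t$, $C$, and independent GOE increments by finitely many algebraic operations, normalized traces, and applications of $\varphi$. The inputs have bounded operator norms with high probability. We may therefore successively approximate $\varphi$ by polynomials and replace traces by their limits from Lemma 2. So $W_t^0$ is approximated arbitrarily well by fixed symmetric polynomials of the kind in Lemma 2.

That lemma gives the two scalar limits and $\|(\mathcal H_{J_t}-\mathcal H^0_{J_t})W^0_t\|_2\to0$. Since $\mathcal H\succeq0$,
$$\|W_t-W^0_t\|_2\le\int_0^t\Big\|\Big(\frac Nn\mathcal H_{J_s}-\alpha\mathcal H^0_{J_s}\Big)W_s^0\Big\|_2ds=o_P(1).$$
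Starting $W^0$ at time $-s$ instead of $0$ changes its value at $t$ by at most $ce^{-t/\gamma}$. By stationarity, $|w_{t+s}-w_t|+|\sigma_{t+s}-\sigma_t|\le ce^{-t/\gamma}$. ∎

The bound $|\tau(J_TW_T)|\le\|J_T\|_2\int_0^T\|J_s\|_2ds$ gives uniform integrability. Equations (10) and (13) now yield
$$-\frac{\ell''(\gamma)}{n^2}\to\frac1{4\gamma^2}\Big(1-\frac{2w}{\gamma^2}\Big)\quad\text{in probability}. \tag{14}$$

### C. Kontsevich–Penner model

For $\theta=2\kappa>0$ and symmetric $Y$, consider the probability density
$$\propto(\det K)^{\alpha n/2}\exp\Big(-\frac n\theta\operatorname{tr}\big(K^2/4+KY\big)\Big),\qquad K\succ0. \tag{15}$$
Let $\rho$ be a compactly supported probability measure. For $a\in\mathbb R$ and $b>0$, put
$$R(y)=\sqrt{(y-a)^2+b},\qquad A_j=\int\frac{(y-a)^j}{R(y)}\,d\rho,\qquad \mathfrak g_f(y)=\int\frac{f(y')}{y-y'}\,d\rho(y').$$

**Lemma 4.** *The equations*
$$a=-\kappa A_0/2,\qquad b=\kappa(A_1+2\alpha+1) \tag{16}$$
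*have a unique solution. It is continuous in $\rho$, and smooth in $\theta$ and under affine changes of $\rho$. Define*
$$\xi(y)=R(y)-y-\frac\kappa2\int\frac{R(y)-R(y')}{(y-y')R(y')}\,d\rho(y'). \tag{17}$$
*If $\|Y\|$ is bounded and its spectral distribution tends to $\rho$, then under (15), in probability,*
$$\tau(Kf(Y))\to\int\xi f\,d\rho,\qquad \tau K^2\to\theta(\alpha+1)-2\int y\xi\,d\rho$$
*for every continuous $f$. For non-real $y$,*
$$\Delta(y):=\Big(y-\frac\kappa2\mathfrak g_1\Big)^2-\kappa\mathfrak g_\xi+\theta(\alpha+1)=\big((y-a)^2+b\big)\Big(1-\frac\kappa2\mathfrak g_{1/R}\Big)^2. \tag{18}$$

The proof is in Appendix B. We apply the lemma with $Y=(\alpha\theta C-z)/2$, whose spectral distribution converges by Lemmas 1 and 2. Put $X=z-K$, and let $M_1(\theta,z)$ and $M_2(\theta,z)$ be the limits of $\tau X$ and $\tau X^2$.

### D. Linear response

For small $\varepsilon\ge0$, set
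$$1/\theta_\varepsilon=1/\gamma-\varepsilon,\qquad z_\varepsilon=1+\gamma+\varepsilon\sigma.$$
With the noise of (11), the Langevin drift of $X$ is $-\beta_\varepsilon(X)$, where
$$\beta_\varepsilon(X)=X/\theta_\varepsilon-\alpha C+\alpha(z_\varepsilon-X)^{-1}.$$
This map is strongly monotone with constant $1/\theta_\varepsilon>1$. Start $X_t$ in equilibrium at time $-T'$, and drive it by the same Brownian motion as $J_t$.

To avoid the boundary of the cone, replace $-\ln$ below $\delta_n$ by its quadratic Taylor polynomial at $\delta_n$. This preserves convexity. If $\delta_n\to0$ fast enough, it changes (15) by $o(1)$ in total variation.

Set $W^0_t=0$ for $t<0$ and $\hat J_t=J_t+\varepsilon W_t^0$. For $t\le T$ and $\varepsilon$ small depending on $T$, the resolvent expansion gives
$$\beta_\varepsilon(\hat J_t)=\beta_0(J_t)+\varepsilon\big[W_t^0/\gamma-J_t+\alpha G(W^0_t-\sigma)G\big]+O(c_T\varepsilon^2).$$
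Compare this with (11) and (12). The process $\hat J_t$ solves the equation of $X_t$ with an additional drift. By (F2) and Lemma 3, the $\|\cdot\|_2$ norm of that drift is at most
$$c\varepsilon\min(1,e^{-t})+c_T\varepsilon^2+o_P(1).$$
Monotonicity then gives
$$\|\hat J_T-X_T\|_2\le ce^{-T'}+c\varepsilon(1+T)e^{-T}+c_T\varepsilon^2+o_P(1). \tag{19}$$

Since $\mathcal H^0$ has traceless values, $\tau\hat J_T\to0$. Also $\tau\hat J_T^2=\gamma+2\varepsilon w_T+O(\varepsilon^2)+o_P(1)$. Let $n\to\infty$, $T'\to\infty$, $\varepsilon\to0$, and $T\to\infty$, in this order. At $\varepsilon=0$ we obtain
$$M_1=0,\qquad M_2=\gamma,\qquad \frac{dM_1}{d\varepsilon}=0,\qquad\frac{dM_2}{d\varepsilon}=2w. \tag{20}$$
Equation (19) with $\varepsilon=0$ also shows that, at $(\theta,z)=(\gamma,1+\gamma)$,
$$\tau\big((1+\gamma-J)f(Y)\big)\to\int\xi f\,d\rho. \tag{21}$$

Because $d\theta_\varepsilon/d\varepsilon=\gamma^2$ at zero, $2w/\gamma^2$ is the derivative $dM_2/d\theta$ along the curve $M_1=0$. Appendix C evaluates this derivative and identifies the solution of (16) with the pair $(a,b)$ of Sec. II B. The result is that the limit in (14) equals $I(\alpha,\gamma)$.

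### E. Proof of Theorem 1

Let $\gamma_n=\gamma+s/n$. The priors at $\gamma_n$ and $\gamma$ are mutually contiguous, because they differ by a scaling $1+O(1/n)$ of $O(n^2)$ Gaussian variables. The same is true of the joint laws of $(J,\mathcal D)$. Hence (F2) and Lemmas 1 and 2 hold under $\gamma_n$, and Secs. III B–D apply with an $O(1/n)$ change of drift. It follows that $-\ell''(\gamma_n)/n^2\to I$ under $P_{\gamma_n}$, and therefore under $P_\gamma$.

The posterior is strongly log-concave. Its Poincaré inequality and (10) give
$$|\ell''(\gamma')|/n^2\le c\big(1+\mathbb E_{\gamma'}[\tau J^2\mid\mathcal D]\big).$$
The right side increases with $\gamma'$, so it is $O_P(1)$ uniformly for $|\gamma'-\gamma|\le L/n$. We may thus integrate in $s$:
$$\sup_{|s|\le L}\big|\ell'(\gamma+s/n)/n-\Lambda_n+sI\big|=o_P(1). \tag{22}$$
A second integration gives (4).

By (9), $\Lambda_n$ is bounded in $L^2$. By contiguity, each of its limit laws satisfies $\mathbb Ee^{s\Lambda-s^2I/2}=1$ for all $s$. Hence $I\ge0$ and $\Lambda\sim\mathcal N(0,I)$. Strict positivity is proved in Sec. IV A. The Hájek–Le Cam local asymptotic minimax theorem [21] then gives (5). ∎

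## IV. Inference Algorithm and Comparison

### A. The second-moment statistic

**Lemma 5.** *Let $f=\varphi^2-2(1-\gamma)^{-2}\varphi$ and $U_n=\operatorname{tr}C^2-\mathbb E[\operatorname{tr}C^2\mid J]$. For a bounded deterministic sequence $d_n$,*
$$n\Big(\hat s-\frac\gamma{1-\gamma}\Big)=\operatorname{tr}f(J)-\mathbb E_\gamma\operatorname{tr}f(J)+U_n+d_n+o_P(1). \tag{23}$$
*The conditional fourth moment of $U_n$ is bounded on $\mathcal G$. Moreover,*
$$\operatorname{Var}\operatorname{tr}f(J)\to\frac{4\gamma^2(1+2\gamma)}{(1-\gamma)^8},\qquad \mathbb E[U_n^2\mid J]\xrightarrow{P}\frac{8\gamma}{\alpha(1-\gamma)^5}+\frac4{\alpha^2(1-\gamma)^2}.$$

The proof is in Appendix D.

We can now show that $I>0$. Equation (23) persists under $\gamma+s/n$ by contiguity. Rescaling $J$ to this parameter shifts $\operatorname{tr}f(J)$ by $s\,\tau(Jf'(J))/(2\gamma)+o_P(1)$, which tends to $s/(1-\gamma)^2$ by (8). The conditional moment bound on $U_n$ does not depend on $s$. So for large $s$, the statistic $\hat s$ separates $P_{\gamma+s/n}$ from $P_\gamma$. If $I$ were zero, (4) would make their total variation distance tend to zero.

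### B. Proof of Theorem 2

The two random terms in (23) are uncorrelated on $\mathcal G$. They have bounded fourth moments there, by Lemma 5 and Gaussian concentration. The derivative of $s/(1+s)$ at $s=\gamma/(1-\gamma)$ is $(1-\gamma)^2$. This proves (i).

For (ii), we use the notation of Ref. [1], where $\hat\gamma_{\rm P}=-\Phi(M)/(2\phi^{(2)}_{-1}(M))$ whenever $\Phi(M)<0<\phi^{(2)}_{-1}(M)$. Since $\|\Sigma\|$ and $\|C\|$ are $O_P(1)$, the statistics defined there satisfy $M,C_1,C_2=O_P(1/n)$ and $\Omega=O_P(n^{-2})$. Also $(n-1)(C_2-1/N)=\hat s$. Substitution gives
$$\Phi(M)=-\frac{N\hat s}{4n}+O_P(n^{-2}),\qquad \phi^{(2)}_{-1}(M)=\frac{N^2\hat s}{4n^2}+\frac{(n-1)(N-1)}{8n^2}+O_P(n^{-2}).$$
Therefore
$$\frac1{\hat\gamma_{\rm P}}=\frac{2N}n+\frac{(1-1/n)(1-1/N)}{\hat s}+O_P(n^{-2}).$$
Comparison with $1/\tilde\gamma=1+1/\hat s$ proves (ii).

Finally, $I$ is continuous because the non-real roots of (2) are simple. Part (i) and (22) give $n(\gamma^*-\gamma)=\Lambda_n/I+o_P(1)$. Le Cam's third lemma [21] proves (iii). ∎

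The optimal procedure is therefore as follows.

> **Algorithm 1.**
> 1. Compute $\hat s$ and $\tilde\gamma$ from (6).
> 2. Evaluate the posterior mean of $\operatorname{tr}J^2$ at $\tilde\gamma$, and obtain $\ell'(\tilde\gamma)$ from (9).
> 3. Output $\gamma^*$.

### C. Numerical values

The table evaluates (3) and (7) at $\alpha=1/2$, the only ratio at which $\hat\gamma_{\rm P}$ is consistent.

| $\sqrt\gamma$ | 0.4 | 0.6 | 0.8 | 0.9 | ↑ 1 |
|---|---|---|---|---|---|
| Optimal variance $1/I$ | 14.6 | 18.1 | 35.9 | 53.8 | 80.5 |
| Variance $\mathcal V$ for $\hat\gamma_{\rm P}$ | 14.6 | 20.9 | 253 | 5.3 × 10³ | ∞ |

In the last column, $n\to\infty$ is taken first. The limit of $I$ is obtained by setting $\gamma=1$ in (2) and (3), where the non-real roots remain simple. Thus, at this ratio, the Plefka estimator is almost optimal for weak couplings and loses an unbounded factor near the transition.

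At $\alpha=0.4$ and $\sqrt\gamma=0.2,\,0.4,\,0.6,\,0.8$, Theorem 2(ii) gives the limits $0.20,\,0.41,\,0.62,\,0.86$ for $\sqrt{\hat\gamma_{\rm P}}$. Reference [1] reports $0.20,\,0.41,\,0.62,\,0.82$ at $n=300$, using approximate sampling. We have not determined the cause of the last discrepancy.

## V. Summary and Discussions

For Gaussian couplings at zero field, with $\gamma<1$ and $N\sim\alpha n$, we found that the optimal asymptotic standard deviation in estimating $\gamma$ is $1/(n\sqrt{I(\alpha,\gamma)})$. The inconsistency of the Plefka estimator is removed by the elementary formula for $\tilde\gamma$. That correction does not remove its variance, whose last term in (7) persists for arbitrarily large $\alpha$.

Three problems remain. First, Algorithm 1 needs one posterior expectation. Lemma 4 suggests an efficient estimator that uses only the eigenvalues of $C$, but we have not proved this. Second, our result concerns a scoring step and does not control the global maximizer of $\ell$. Third, nonzero fields, non-Gaussian priors, and $\gamma\ge1$ are not covered.

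## Appendix A: Proof of Lemma 2

Write $\mathcal E=\mathcal H_J-\mathcal H_J^0$. Its norm is bounded on $\mathcal G$.

**Step 1: comparison with the sphere.** Let $A$ be a polynomial in $J$, or an independent GOE matrix. For $|x|^2=n$ and a constant $c_n$, put $h=x^TJx/n$ and
$$g=x^TAx-c_n,\qquad p=Jx-(1+h)x,\qquad v=Ax-\frac{x^TAx}n\,x,$$
$$F(x)=g\,(\mathbb 1+px^T)+2vx^T,\qquad \pi(x)=e^{x^TJx/2-n\gamma/4}.$$
On this sphere, the tangential gradient satisfies $\int\nabla f=\frac{n-1}n\int xf$. Taking $f=x_jg\pi$ shows that the spherical average of $F\pi$ is exactly zero.

Take two points $x=\sqrt n\,u$ and $x'=\sqrt n\,u'$. Put $q=u\cdot u'$ and $r=\sqrt n\,q$. Weighting by $\pi(x)\pi(x')$ contributes a factor $e^{\gamma r^2/2}$ and changes the law of $J$ to that of
$$J_0+\gamma(uu^T+u'u'^T), \tag{A1}$$
where $J_0$ has the original law. Denote the new expectation by $\hat{\mathbb E}$. Since $x\cdot p=-n$ and $x\cdot v=0$,
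$$\mathbb E\big[\pi\pi'\,\tau(F^TF')\big]=e^{\gamma r^2/2}Q_n(r),\qquad Q_n=\hat{\mathbb E}\big[-gg'+q\,(gp+2v)\cdot(g'p'+2v')\big].$$

We claim that $c_n$ can be chosen so that $Q_n$ is a polynomial in $r$ with bounded degree and coefficients.

Consider $g$, $g'$, and the four inner products $p\cdot p'$, $p\cdot v'$, $v\cdot p'$, $v\cdot v'$. Apart from $c_n$, each is $n$ times a fixed combination of traces of words. The letters are GOE matrices and rank-one matrices formed from $u,u'$, and each word contains a rank-one letter.

By Wick's formula, a joint cumulant of $j$ such variables is a sum over connected ribbon graphs with $j$ vertices. A graph with $l$ edges has at most $l-j+2$ faces. A face contributes $n$ if it contains no rank-one letter, and a power of $q$ otherwise. At least one face is of the second kind. Hence every cumulant is $n$ times a fixed polynomial in $q$ and $1/n$.

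The symmetry $x'\mapsto-x'$ now gives three estimates.

- A cumulant containing exactly one of the four inner products is odd in $q$, so it is $O(n|q|)$.
- Choose $c_n$ so that $\hat{\mathbb E}g=0$ at $q=0$. Then $\hat{\mathbb E}g=\hat{\mathbb E}g'=O(nq^2)$.
- The covariance of $g$ and $g'$ is even in $q$. In its order-$n$ term, all rank-one letters lie in one face. That face contains both $uu^T$ and $u'u'^T$ and no other kind of letter, so it vanishes at $q=0$. The covariance is therefore $O(1+nq^2)$.

Expanding moments in cumulants gives $Q_n=O(1)$ on $|r|\le1$. Since its degree is bounded, the claim follows.

For independent uniform points on either the cube or the sphere, $r$ tends to $\mathcal N(0,1)$ and $\mathbb Ee^{tr}\le e^{t^2/2}$. As $\gamma<1$, the two averages of $r^je^{\gamma r^2/2}$ have the same limit for each $j$. The spherical average of $e^{\gamma r^2/2}Q_n$ is zero. Therefore
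$$\mathbb E\Big\|2^{-n}\sum_xF(x)\pi(x)\Big\|_2^2\to0.$$
By (F3), $\|\langle F\rangle\|_2=o_P(1)$. The same argument gives $\langle g\rangle=O_P(1)$ and, with $g=1$ and $v=0$, gives $\|\langle\mathbb 1+px^T\rangle\|_2=o_P(1)$. We may thus replace $g$ by $\tilde g=g-\langle g\rangle$ in $F$.

By Lemma 1(a) and duality, $|\operatorname{Cov}(xx^T,f)|_F\le c\|f\|_{L^2}$ on $\mathcal G$ for every $f$. Apply this to $f=\tilde g\,(h-\langle h\rangle)$ and to $f=x^TAx/n$, both of which have $L^2$ norm $O_P(1)$. Since $\langle\tilde g\,xx^T\rangle=2\mathcal H_JA$, we obtain
$$(1+\langle h\rangle-J)\,\mathcal H_JA=(A-s)\Sigma+o_P(1)$$
in $\|\cdot\|_2$, for a scalar $s=O_P(1)$.

By (F2) and (8), $\langle h\rangle\to\gamma$, so $\mathcal H_JA=G(A-s)G+o_P(1)$. Taking the trace gives $s=\sigma_J(A)+o_P(1)$. Hence $\|\mathcal EA\|_2=o_P(1)$.

Now use polynomial approximation in the first case of $A$, and average over the GOE matrix in the second. With $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm of an operator on symmetric matrices, this gives
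$$\|\mathcal Ef(J)\|_2=o_P(1)\ \text{ for continuous }f,\qquad \|\mathcal E\|_{\rm HS}=o_P(n). \tag{A2}$$

**Step 2: the conditional mean of $V$.** Fix $J\in\mathcal G$ and deterministic matrices $D_0,\dots,D_k$. Expand $\mathbb E[D_0CD_1\cdots CD_k\mid J]$ according to which sample indices coincide. A pattern with $m$ distinct indices contributes $1+O(1/n)$ times
$$N^{m-k}\big\langle D_0x_{\mu_1}x_{\mu_1}^TD_1\cdots x_{\mu_k}x_{\mu_k}^TD_k\big\rangle.$$
We show by induction on $k$ that this is a polynomial in the $D_j$, $\Sigma$, normalized traces of their products, and $n/N$. The error is $O(n^{-1/2})\prod_j\|D_j\|$ in operator norm.

If some index occurs only once, integrate it out, which shortens the word. Otherwise $m\le k/2$. In that case, center each of the $k-1$ inner factors $x_{\mu_j}^TD_jx_{\mu_{j+1}}$. By Lemma 1(a), each centered factor has all moments of order $\sqrt n$. Tested against unit vectors, the two outer factors have moments of order one. The centered expression is therefore $O(N^{m-k}n^{(k-1)/2})=O(n^{-1/2})$. It differs from the original by shorter patterns multiplied by factors $\operatorname{tr}(D_j\Sigma)/N$. This completes the induction.

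Take the $D_j$ to be words in $J$ and the auxiliary GOE matrices, and average over the latter by Wick's formula. Then replace $\Sigma$ by $G$ using (F2), and replace the traces by their semicircle limits. For some deterministic continuous $f$,
$$\|\mathbb E[V\mid J]-f(J)\|_2=o_P(1). \tag{A3}$$
This calculation applies equally to Gaussian samples of covariance $G$, with the same $f$.

**Step 3: the conditional fluctuations.** For $J\in\mathcal G$ and deterministic $A$, we claim that
$$\operatorname{Var}(\operatorname{tr}AV\mid J)\le c|A|_F^2/n. \tag{A4}$$
Use the product Poincaré inequality for the samples and the GOE matrices. The Gaussian gradients give the stated order directly.

Put $u_\mu=x_\mu/\sqrt n$. Flipping spin $i$ of sample $\mu$ changes $C$ by
$$O(n^{-1/2})(e_iu_\mu^T+u_\mu e_i^T)+O(n^{-1})e_ie_i^T.$$
Expand the resulting change in $\operatorname{tr}AV$. Up to a polynomial in the operator norms of the inputs, it is bounded by finitely many terms
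$$n^{-1/2}\big(|e_i^TA'u_\mu|+|u_\mu^TA'e_i|\big)+n^{-1}\big(|A'_{ii}|+|u_\mu^TA'u_\mu|\big).$$
Here $A'$ is $A$ multiplied on both sides by words that do not depend on the choice of $(i,\mu)$. Since $\sum_\mu u_\mu u_\mu^T=(N/n)C$, the squares sum to at most $c(1+\|C\|)|A'|_F^2/n$. The operator norms have bounded moments, so (A4) follows.

Equations (A3) and (A4) give the convergence of $\tau V$. Equation (A4) also gives
$$\mathbb E\big[\|\mathcal E(V-\mathbb E[V\mid J])\|_2^2\,\big|\,J\big]\le c\|\mathcal E\|_{\rm HS}^2/n^2.$$
Together with (A2) and (A3), this proves the lemma. ∎

## Appendix B: Proof of Lemma 4

**Uniqueness.** The right side of (16) maps the rectangle
$$|a|\le\sqrt{\kappa/\alpha},\qquad\kappa\alpha\le b\le\kappa(2\alpha+3)$$
into its interior, and every solution lies in this rectangle. With $E_j=\int(y-a)^jR^{-3}d\rho$, the Jacobian of the identity minus this map is
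$$(1+\kappa E_1/2)^2+\kappa^2bE_0^2/4>0.$$
The Brouwer degree is one, so there is exactly one solution. Continuity follows from uniqueness, and smoothness from the implicit function theorem.

**A finite-$n$ identity.** Strong log-concavity of (15) gives $\operatorname{Var}f\le(2\theta/n)\mathbb E|\nabla f|_F^2$. It is therefore enough to compute expectations. The same inequality shows that $Y\mapsto\mathbb EK$ is 2-Lipschitz in Frobenius norm.

This map commutes with orthogonal conjugation. For $Y=\operatorname{diag}(y_i)$ with distinct entries, it follows that $\mathbb EK=\operatorname{diag}(\xi_i)$. Differentiating in an off-diagonal direction gives
$$\mathbb EK_{ij}^2=-\frac\kappa n\,\frac{\xi_i-\xi_j}{y_i-y_j},\qquad |\xi_i-\xi_j|\le2|y_i-y_j|.$$
Rescaling row and column $i$ of $K$ is a change of variables that preserves the cone. It gives
$$\mathbb E(K^2)_{ii}+2y_i\xi_i=\theta(\alpha+1+1/n). \tag{B1}$$
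In particular $0<\xi_i\le2|y_i|+c$. By (B1), both limits in the lemma follow once we show $\|\mathbb EK-\xi(Y)\|_2\to0$.

**Finitely many atoms.** Suppose that $\rho$ has atoms $t_1<\dots<t_k$ and no other mass. By the Lipschitz bound, we may change $Y$ by $o(1)$ in $\|\cdot\|_2$. Make its eigenvalues distinct, and let $o(n)$ of them become dense in $\mathbb R$.

Interpolate $y_i\mapsto\xi_i$ linearly, and let $\xi\ge0$ now denote any locally uniform subsequential limit. Since $\operatorname{Var}K_{ii}=O(1/n)$, (B1) gives, away from the atoms,
$$\xi^2+2y\xi-\kappa\int\frac{\xi(y)-\xi(y')}{y-y'}\,d\rho(y')=\theta(\alpha+1).$$
Equivalently, $H=\xi+y-\kappa\mathfrak g_1/2$ satisfies $H^2=\Delta$.

The function $H$ tends to $-\infty$ just to the right of each atom. It tends to $+\infty$ just to the left of each atom and as $y\to+\infty$. It therefore has zeros $s_l$ with $t_1<s_1<\dots<t_k<s_k$. Each is at least a double zero of the nonnegative rational function $\Delta$.

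The polynomial $\Delta\prod_l(y-t_l)^2$ is monic of degree $2k+2$. Hence, for some $a$ and some $b\ge0$,
$$\Delta=R^2S^2,\qquad R^2=(y-a)^2+b,\qquad S=\prod_l\frac{y-s_l}{y-t_l}.$$
The residues of $S$ are negative by interlacing. Matching the double poles of $\Delta$ gives $R(t_l)>0$ and $S=1-\frac\kappa2\mathfrak g_{1/R}$.

At infinity, $\Delta=y^2+\kappa(2\alpha+1)+O(1/y)$. Matching the coefficients of $y$ and $1$ gives exactly (16). In particular $b\ge2\kappa\alpha>0$.

Thus $H$ and $RS$ vanish only at the $s_l$. Their signs agree next to each atom and at $+\infty$, so $H=RS$. This is (17). Uniqueness in (16) removes the need for a subsequence.

**General $\rho$.** Round the eigenvalues of $Y$ to a fine grid. The Lipschitz bound and the continuity of (16) and (17) give the convergence. Equation (18) also passes to the limit. ∎

## Appendix C: Evaluation of the Fisher Information

**The derivative.** Put $\eta=(1+A_1)/2\in(0,1)$ and $\bar b=b/\theta$. By (16), $\bar b=\alpha+\eta$. Let $k_1,k_2$ be the limits of $\tau K$ and $\tau K^2$. Symmetrizing the double integrals arising from (17), and using (16), gives
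$$k_1=\int(R-y)\,d\rho+aA_1,$$
$$k_2=\theta(\alpha+1)+2\int\big[y^2-(y+a)R\big]d\rho-2a^2\Big(A_1+\frac b\kappa\Big)-\frac\kappa2(1-A_1^2).$$
Substitute $A_1=b/\kappa-2\alpha-1$ in these expressions. Their partial derivatives in $a$ and $b$ then vanish by (16). We may therefore hold $a,b$ fixed when differentiating.

Let $\partial_+$ and $\partial_\times$ be the derivatives at $s=0$ when $\rho$ is moved by $y\mapsto y+s$ and $y\mapsto e^sy$. Using $A_2=\int R\,d\rho-bA_0$, we find
$$\partial_+k_1=-2(1-\eta),\qquad \partial_\times k_1=k_1+4a\bar b,\qquad \partial_+k_2=-4k_1-8a\bar b,$$
$$\partial_\times k_2=2k_2-16a^2\bar b+2\theta(\eta^2+2\alpha\eta-2\alpha-1).$$
The quantity $k_j$ is homogeneous of degree $j$ under $(y,\theta)\mapsto(sy,s^2\theta)$. Since $Y=(\alpha\theta C-z)/2$,
$$\partial_zk_j=-\tfrac12\partial_+k_j,\qquad \theta\,\partial_\theta k_j=\tfrac12\big(jk_j+\partial_\times k_j+z\,\partial_+k_j\big).$$

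Now $M_1=z-k_1$ and $M_2=k_2-2zk_1+z^2$. At $(\theta,z)=(\gamma,1+\gamma)$, Eq. (20) gives $k_1=z$ and $k_2=z^2+\gamma$. With $\Theta=z\eta+2a\bar b$,
$$\partial_zM_1=\eta,\qquad \gamma\,\partial_\theta M_1=-\Theta,\qquad \partial_zM_2=2\Theta,$$
$$\gamma\,\partial_\theta M_2=\gamma(1+\eta^2+2\alpha\eta-2\alpha)-8a^2\bar b-4za\bar b-2z\Theta.$$
Along $M_1=0$ we have $dz/d\theta=\Theta/(\gamma\eta)$. Consequently,
$$\frac{2w}{\gamma^2}=1+\eta^2-2\alpha(1-\eta)+\frac{8\alpha(\alpha+\eta)a^2}{\gamma\eta}.$$
Inserting this in (14) gives (3), with $(a,b)$ defined by (16).

**Identification of $a$ and $b$.** Let $z=1+\gamma$, and let $\nu$ be the semicircle law with mean $z$ and variance $\gamma$. By Appendix A, mixed moments of $J$ and $C$ have the same limits as for Gaussian samples of covariance $G$. For those samples, Ref. [22] gives, for $\operatorname{Im}\lambda>0$,
$$\tau\big(f(z-J)(\lambda-C)^{-1}\big)\to\frac1\lambda\int\frac{kf(k)}{k+m}\,d\nu(k),\qquad \lambda=-\frac1m+\frac1\alpha\int\frac{d\nu(k)}{k+m},$$
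where $m=m(\lambda)$ is analytic with positive imaginary part.

Put $\omega=\alpha\gamma\lambda=2y+z$ and $\zeta=\gamma\int(k+m)^{-1}d\nu$. The semicircle equation and the equation for $m$ read
$$m=\zeta-z+\gamma/\zeta,\qquad \alpha\gamma=m(\zeta-\omega).$$
These say that $y=\psi(\zeta)$. Equivalently, $\zeta$ is a root of the cubic
$$(\zeta-\omega)(\zeta^2-z\zeta+\gamma)=\alpha\gamma\zeta. \tag{C1}$$

Taking $f=1$ and $f(k)=k$, and using (21), gives
$$\kappa\mathfrak g_1=\frac{\zeta(z-\zeta)}\omega,\qquad \kappa\mathfrak g_\xi=\frac{\gamma z}\omega-m\kappa\mathfrak g_1.$$
Insert these in the definition of $\Delta$, and eliminate $\alpha\gamma$ and $m$. The result is
$$4\Delta=(1-\zeta/\omega)^2\big[(z+\omega-\zeta)^2-4\gamma\omega/\zeta\big].$$
The first factor is nonzero. By Vieta's formulas, the bracket is the squared difference of the other two roots of (C1).

By (18), $\Delta$ vanishes at $y=a+i\sqrt b$. So (C1) has a multiple root there, and $a\pm i\sqrt b$ are critical values of $\psi$. The quartic (2) is negative at $\zeta=\gamma$, so it has two real roots. Hence there are no other non-real critical values. ∎

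## Appendix D: Proof of Lemma 5

We have $\mathbb E[\operatorname{tr}C^2\mid J]=n^2/N+(1-1/N)\operatorname{tr}\Sigma^2$. To obtain (23), we determine the fluctuations and the location of $\operatorname{tr}\Sigma^2$.

**Fluctuations.** Let $\Psi=\operatorname{tr}\Sigma^2-\operatorname{tr}f(J)$, with median $\Psi_n$. By (F2), (A2), and (8),
$$\|\nabla\Psi\|_2=\|2\mathcal H_J\Sigma-f'(J)\|_2=o_P(1).$$
This norm is bounded where $\chi>0$. By the Gaussian Poincaré inequality and Lemma 1(b), the variances of $\chi\min\{(\Psi-\Psi_n)_\pm,1\}$ tend to zero. Each of these functions vanishes with probability at least $1/2$. Hence $\Psi-\Psi_n=o_P(1)$.

The Poisson kernel expansion of $\varphi$ gives $f_k=2(k-1)\gamma^{k/2}/(1-\gamma)^2$ for $k\ge1$. The variance of $\operatorname{tr}f(J)$ now follows from (F5).

**Location.** We show that $\operatorname{tr}\Sigma^2=n/(1-\gamma)+O_P(1)$, which makes $d_n$ bounded. We have
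$$\operatorname{tr}\Sigma^2=2\operatorname{tr}G\Sigma-\operatorname{tr}G^2+|\Sigma-G|_F^2.$$
By (F2) and (F5), it suffices to show $n\langle g\rangle=O_P(1)$, where now $g=u^TGu-(1-\gamma)^{-1}$. By the second-moment argument of Appendix A, this follows from
$$|\hat{\mathbb E}gg'|\le c\delta^4,\qquad \delta=|q|+n^{-1/2}. \tag{D1}$$

Since $g$ is bounded, we may assume that $|q|$ is below a small constant. The spikes in (A1) are then subcritical, as $\gamma(1+|q|)<\sqrt\gamma$. Let $U=(u,u')$, $G_0=\varphi(J_0)$, and $\Gamma=U^TG_0U$. Outside an event of exponentially small probability, $\|J_0\|,\|J\|<\lambda_1$, the matrix $\Gamma$ is close to $\mathbb 1$, and
$$GU=G_0U(\mathbb 1-\gamma\Gamma)^{-1}.$$
The exceptional event is negligible because $g$ is bounded and Lipschitz.

Rotation invariance, Gaussian concentration, and (F5) give $\mathbb E\Gamma_{11}=1+O(1/n)$ and $\Gamma-\mathbb 1=O(\delta)$ in every $L^k$. Since $g=(\Gamma_{11}-1)/(1-\gamma)^2+O(\|\Gamma-\mathbb 1\|^2)$, we get $\hat{\mathbb E}g=O(\delta^2)$.

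By the Gaussian covariance identity, up to an exponentially small error,
$$\operatorname{Cov}(g,g')=\frac{2\gamma}n\int_0^1\hat{\mathbb E}\big(u^TGG^{(s)}u'\big)^2ds,$$
where the superscript denotes a copy of $J_0$ with correlation $s$. We have
$$U^TGG^{(s)}U=(\mathbb 1-\gamma\Gamma)^{-1}\big(U^TG_0G_0^{(s)}U\big)(\mathbb 1-\gamma\Gamma^{(s)})^{-1}.$$
By the same invariance and concentration, each factor is within $O(\delta)$ of a multiple of the identity. The off-diagonal entry is thus $O(\delta)$, and the covariance is $O(\delta^2/n)$. This proves (D1).

**Sampling noise.** With $\Xi_\mu=x_\mu x_\mu^T-\Sigma$,
$$U_n=\frac{2(N-1)}{N^2}\sum_\mu\operatorname{tr}\Sigma\Xi_\mu+\frac2{N^2}\sum_{\mu<\mu'}\operatorname{tr}\Xi_\mu\Xi_{\mu'}.$$
On $\mathcal G$, the two kinds of summands have $L^4$ norms $O(\sqrt n)$ and $O(n)$. Burkholder's inequality, applied twice for the double sum, bounds the fourth moment of $U_n$.

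Given $J$, all summands are orthogonal, and $\Xi_\mu$ has covariance operator $2\mathcal H_J$. Therefore
$$\mathbb E[U_n^2\mid J]=\frac8\alpha\,\tau(\Sigma\,\mathcal H_J\Sigma)+\frac8{\alpha^2n^2}\|\mathcal H_J\|_{\rm HS}^2+o_P(1).$$
By (F2) and (A2), we may replace $\Sigma$ by $G$ and $\mathcal H_J$ by $\mathcal H_J^0$. Finally,
$$\tau(G\,\mathcal H^0_JG)=\tau G^4-\frac{(\tau G^3)^2}{\tau G^2},\qquad \frac{\|\mathcal H_J^0\|_{\rm HS}^2}{n^2}=\frac{(\tau G^2)^2}2+o(1),$$
and (8) gives the stated limit. ∎
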